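# Optimal investment of DC pension plan with a choice-acclimating reference point: staircase payoffs and their exact step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a DC pension manager in a Black–Scholes market who must respect a minimum guarantee. The manager maximizes a weighted sum of a concave utility and the Tversky–Kahneman gain–loss utility, with loss aversion and one exponent $\gamma\in(0,1)$ for gains and losses. The reference point is the distribution of the terminal wealth to which the manager commits. For every weight in $(0,1)$ we prove that an optimal terminal wealth exists, and that each one is a step function of the pricing kernel. Our main result is that this staircase crystallizes as the gain–loss weight tends to zero. Uniformly on compact ranges of wealth above the guarantee, neighbouring steps become equally high and equally probable. Their height obeys an explicit law with constant $12(1+\gamma)|\zeta(-\gamma)|$, where $\zeta$ is the Riemann zeta function. The proof classifies the ground states of a nonlocal, non-convex limit problem by a sharp linear programming bound.

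**Keywords:** DC pension plan, weighted utility, choice-acclimating equilibrium, digital options, crystallization.

## 1. Introduction

The member of a defined contribution (DC) pension plan bears the investment risk, and may judge the outcome both by its size and by how it compares with a reference point. Dong et al. (2021) describe such preferences by a weighted sum of a concave utility and an S-shaped utility. Under a portfolio insurance (PI) constraint they show that the optimal terminal wealth has two or three regions, and they examine the role of the weight numerically.

Their reference point is fixed in advance. However, a pension strategy is adopted decades before retirement, so the strategy itself shapes what the member expects. Kőszegi and Rabin (2007) introduce the choice-acclimating equilibrium for decisions of this kind: the outcome is compared with an independent draw from its own distribution. Delquié and Cillo (2006) reach the same type of criterion from disappointment theory.

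With a piecewise linear gain–loss function this criterion is of rank-dependent type, see Masatlioglu and Raymond (2016), and the quantile method of He and Zhou (2011) is available. In that case Herweg et al. (2010) obtain binary contracts in a moral hazard problem. Guasoni and Meireles-Rodrigues (2020, 2024) study portfolios in personal equilibrium, where the reference point is held fixed during a deviation, again with piecewise linear gain–loss utility. Carassus and Rásonyi (2025) prove the existence of such equilibria for a class of smooth concave gain–loss functions.

To our knowledge, the choice-acclimating portfolio problem has not been treated for the S-shaped power function of Tversky and Kahneman (1992). The objective is then neither an expected utility nor concave in the quantile function, and pointwise concavification does not apply.

The main contribution of this paper is to determine the form of the optimal wealth in this problem, for a common exponent $\gamma$ of gains and losses.

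- For every weight in $(0,1)$, every optimal wealth is a bond plus a locally finite ladder of digital options (Theorem 3.4).
- As the gain–loss weight $a$ tends to zero, we find the asymptotic height and probability of **every** step in any compact range above the guarantee (Theorem 4.2). The number of steps there is asymptotic to an explicit multiple of $a^{-1/(1-\gamma)}$. This is our main result.
- For $a$ close to one there are exactly two levels, provided gains and losses are measured in money and the concave utility grows no faster than $x^\gamma$ (Proposition 4.1).

Several ideas in the proofs come from other fields. Discreteness follows from a second variation argument of the kind used by Carrillo et al. (2017). The blow-up analysis follows the plan of Alberti and Müller (2001) and, more closely, of Gobbino and Picenni (2022), who derive staircases for a regularized Perona–Malik functional. Their limit problems are local, whereas in ours all steps interact. We handle this with a linear programming bound in the manner of Cohn and Kumar (2007); see Edwin (2024) for such bounds on measures on the line. Our auxiliary function superposes the error terms of the band-limited majorants of the Poisson kernel, see Carneiro et al. (2013, 2019). The new points are a signed superposition that makes the bound sharp, and a rigidity argument that excludes even one defective step.

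Section 2 sets out the model. Section 3 derives the staircase form and the strategy. Section 4 studies the weight, and Section 5 concludes. The appendix proves Lemma 3.2, Proposition 4.1 and Theorem 4.5.

## 2. The model

Let $W$ be a Brownian motion on $[0,T]$ with its augmented filtration. There is a bank account with rate $r>0$ and a stock with expected return $\mu>r$ and volatility $\sigma>0$. Put $\vartheta=(\mu-r)/\sigma$. Contributions arrive at a constant rate $\bar c$. If $\pi(t)$ is the amount in the stock, the wealth satisfies
$$dX^\pi(t)=(rX^\pi(t)+\bar c)\,dt+\pi(t)\sigma\,(dW(t)+\vartheta\,dt),\qquad X^\pi(0)=x_0 .$$
The value of future contributions and the pricing kernel are
$$H(t)=\frac{\bar c}{r}\big(1-e^{-r(T-t)}\big),\qquad \xi(t)=e^{-(r+\vartheta^2/2)t-\vartheta W(t)} .$$
We write $\xi=\xi(T)$. Let $L>0$ be the guarantee, and assume $w:=x_0+H(0)>Le^{-rT}$.

**Definition 2.1.** *A progressively measurable $\pi$ is admissible if $\int_0^T\pi^2dt<\infty$ a.s., $X^\pi$ is bounded below, and $X^\pi(T)\ge L$.*

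Given a reference level $\theta$, the weighted utility is
$$U(x\mid\theta)=a\,U_1\big(m(x)-m(\theta)\big)+(1-a)\,U_2(x),\qquad 0<a<1 .$$
We assume throughout:

1. $U_1(z)=z^\gamma$ for $z\ge0$ and $U_1(z)=-B(-z)^\gamma$ for $z<0$, where $0<\gamma<1$ and $B>1$.
2. $U_2\in C^2[L,\infty)$, $U_2'>0$, $U_2''<0$, and $U_2(x)\le C(1+x^p)$ for some $p\in(0,1)$.
3. $m\in C^2[L,\infty)$ and $m'>0$.

The choice $m(x)=x$ measures gains and losses in money, as in Dong et al. (2021). The choice $m=U_2$ is that of Kőszegi and Rabin (2007).

The manager commits to a strategy at time $0$ and maximizes $\mathbb E[U(X\mid X')]$, where $X=X^\pi(T)$ and $X'$ is an independent copy of $X$. By symmetry this equals $(1-a)J(X)$, where
$$J(X)=\mathbb E\,U_2(X)-\frac\varepsilon2\,\mathbb E|m(X)-m(X')|^\gamma,\qquad \varepsilon=\frac{a(B-1)}{1-a}.$$
We set $J=-\infty$ if the second expectation is infinite. By the martingale method of Cox and Huang (1989), the problem becomes
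$$\max J(X)\quad\text{s.t.}\quad \mathbb E[\xi X]\le w,\quad X\ge L. \tag{2.1}$$
Lemma 3.1 shows that the budget constraint binds, so every solution is replicated by an admissible strategy.

For $\varepsilon=0$ the unique solution $X_0$ is given by $U_2'(X_0)=\min\{y_0\xi,\,U_2'(L)\}$, with $y_0>0$ fixed by the budget. On $(L,\infty)$ it has the positive continuous density
$$f_0(x)=f_\xi\big(U_2'(x)/y_0\big)\,|U_2''(x)|/y_0 ,$$
where $f_\xi$ is the density of $\xi$.

Throughout, $s=1-\gamma$ and $\ell(z)=|z|^\gamma$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Optimal trading strategy under PI constraint

Define $G$ on $(0,1)$ by $\mathbb P(\xi>G(q))=q$. Then $G\in C^1$, $G'<0$, and $V=G^{-1}(\xi)$ is uniform. Put $\Pi(q)=\int_q^1G$.

We use the Hardy–Littlewood inequality in the following form, see Jin and Zhou (2008). If $X\ge0$ has left-continuous quantile function $Q$, then $\mathbb E[\xi X]\ge\int_0^1QG$. If both sides are finite and equal, then $X=Q(V)$ a.s.

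**Lemma 3.1.** *Problem (2.1) has a solution. Every solution satisfies $X=Q(V)$ and $\mathbb E[\xi X]=w$. Any family of solutions $X_\varepsilon$ converges in law to $X_0$ as $\varepsilon\to0$.*

*Proof.* Consider the nondecreasing functions $Q\ge L$ with $\int QG\le w$. They satisfy $Q(q)\le w/\Pi(q)$. By Helly's theorem and Fatou's lemma they form a sequentially compact set for a.e. convergence. For $p<p'<1$, Hölder's inequality gives
$$\int Q^{p'}\le w^{p'}\Big(\int G^{-p'/(1-p')}\Big)^{1-p'}<\infty .$$
Hence $\int U_2(Q)$ is continuous on this set, by uniform integrability. The penalty in $J$ is lower semicontinuous by Fatou's lemma. So a maximizer exists.

If $\int QG<w$, replace $Q$ by $Q\vee x$ with $x$ slightly above $Q(0+)$. This raises $\int U_2(Q)$ and does not raise the penalty. Thus every solution has $w\ge\mathbb E[\xi X]\ge\int QG=w$, which gives the second assertion.

Finally, $\mathbb E\,U_2(X_\varepsilon)\ge J(X_0\wedge n)\to\mathbb E\,U_2(X_0\wedge n)$ as $\varepsilon\to0$, for each $n\ge L$. So every limit point of the quantile functions solves the problem with $\varepsilon=0$. □

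It is convenient to work with the law $\nu$ of $m(X)$ and its distribution function $F$. Put $g=m^{-1}$, $v=U_2\circ g$ and $\mathcal O=(m(L),m(\infty))$. The value and the cost of $Q(V)$ are
$$J(\nu)=\int v\,d\nu-\frac\varepsilon2\iint\ell(z-z')\,d\nu\,d\nu,\qquad \mathcal C(\nu)=Le^{-rT}+\int_{\mathcal O}g'\,\Pi(F)\,dz .$$
The distribution function $F_0$ of $m(X_0)$ satisfies
$$y_0G(F_0)=U_2'(g)\quad\text{on }\mathcal O. \tag{3.1}$$
By Lemma 3.1, optimal distribution functions converge to $F_0$ locally uniformly on $\mathcal O$ as $\varepsilon\to0$.

Since (2.1) is not concave, a solution need not maximize a Lagrangian. The next lemma shows that it does so locally, up to a small error.

**Lemma 3.2.** *For each optimal $\nu$ there is a number $y$ with the following property. Let $D=(z_-,z_+)$, with $m(L)\le z_-<z_+<m(\infty)$, be an interval on which $F$ is bounded away from $0$ and $1$. On $D$ put*
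$$\psi=yg'G(F)-v',\qquad \Psi(z)=\int^z\psi+\varepsilon\,\ell*\nu(z).$$
*Let $\eta$ be a signed measure of total mass zero, supported in a subinterval of $D$ of length $d$, with $\nu+\eta\ge0$ and total variation $\|\eta\|\le c$. Put $S(z)=\eta(-\infty,z]$. Then*
$$\int\Psi\,d\eta+\frac12\int\kappa_\eta S^2dz+\frac\varepsilon2\iint\ell(z-z')\,d\eta\,d\eta\ \ge\ -C\|\eta\|^2\big(d^2+\varepsilon d^{1+\gamma}\big), \tag{3.2}$$
*where $\kappa_\eta=2yg'\int_0^1(1-t)|G'(F+tS)|\,dt$, and $c,C$ do not depend on $\eta$.*

*Moreover, $y\to y_0$ as $\varepsilon\to0$. For fixed $D$ with closure in $\mathcal O$, the constants are uniform for small $\varepsilon$.*

*Proof.* See Appendix. □

**Lemma 3.3.** *In the setting of Lemma 3.2, every point of $D\cap\operatorname{supp}\nu$ minimizes $\Psi$ over $D$. Two such points are at distance at least $c\min\{1,\varepsilon^{1/s}\}$, with the same uniformity in $\varepsilon$.*

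*Proof.* For $z_i\in D\cap\operatorname{supp}\nu$, let $\nu_i^n$ be $\nu$ conditioned on $(z_i-1/n,z_i+1/n)$. For $z\in D$, apply (3.2) to $\eta=t(\delta_z-\nu_1^n)$. Divide by $t$, let $t\downarrow0$, and then let $n\to\infty$. Since $\Psi$ is continuous, this gives $\Psi(z)\ge\Psi(z_1)$.

Next take $\eta=t(\nu_2^n-\nu_1^n)$, where $d=|z_2-z_1|>0$. The first term of (3.2) now vanishes. Dividing by $t^2$ and taking the same limits gives
$$Cd-\varepsilon d^\gamma\ge-C(d^2+\varepsilon d^{1+\gamma}).$$
So either $d\ge1/(2C)$ or $\varepsilon d^\gamma\le C'd$. □

**Theorem 3.4.** *For every $a\in(0,1)$, every solution of (2.1) is a nonincreasing function of $\xi$ that takes finitely many values on each compact subinterval of $(0,\infty)$.*

*Proof.* Fix $\delta\in(0,1/2)$ and let $D=(m(Q(\delta)),m(Q(1-\delta)))$. On $D$ we have $\delta\le F\le1-\delta$, so $D\cap\operatorname{supp}\nu$ is finite by Lemma 3.3. Hence $Q$ takes finitely many values on $[\delta,1-\delta]$. Since $X=Q(G^{-1}(\xi))$, the result follows. □

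We may therefore write an optimal terminal wealth as
$$X=\underline x+\sum_j b_j\mathbf 1_{\{\xi<\xi_j\}},$$
where $\underline x\ge L$, $b_j>0$, and the thresholds $\xi_j$ have no accumulation point in $(0,\infty)$.

**Proposition 3.5.** *For $0<t<T$, the corresponding wealth and amount in the stock are*
$$X^\pi(t)=e^{-r(T-t)}\Big(\underline x+\sum_jb_j\Phi(d_j(t))\Big)-H(t),\qquad \pi(t)=\frac{e^{-r(T-t)}}{\sigma\sqrt{T-t}}\sum_jb_j\varphi(d_j(t)).$$
*Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and*
$$d_j(t)=\frac{\ln(\xi_j/\xi(t))+(r-\vartheta^2/2)(T-t)}{\vartheta\sqrt{T-t}} .$$

*Proof.* The first formula is $\xi(t)^{-1}\mathbb E[\xi X\mid\mathcal F_t]-H(t)$, computed by monotone convergence. The series is a Gaussian convolution of a nonnegative function and is finite at time $0$, so it can be differentiated termwise for $0<t<T$. Itô's formula gives $\pi(t)=-(\vartheta/\sigma)\,\xi(t)\,\partial X^\pi(t)/\partial\xi(t)$, which is the second formula. □

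## 4. The impact of the weight parameter

We first record what happens for a large weight.

**Proposition 4.1.** *Let $m(x)=x$ and $p\le\gamma$. For $a$ close enough to $1$, every optimal terminal wealth takes exactly two values, and the lower one is $L$.*

*Proof.* See Appendix. □

We now turn to small weights. For $x>L$ put
$$h_\varepsilon(x)=\left(12(1+\gamma)\,|\zeta(-\gamma)|\ \varepsilon\ \frac{m'(x)^\gamma f_0(x)}{|U_2''(x)|}\right)^{1/(1-\gamma)} . \tag{4.1}$$
A *level* of $X$ is a value taken with positive probability.

**Theorem 4.2.** *Let $X_\varepsilon$ be any solutions of (2.1), and let $K\subset(L,\infty)$ be a compact interval of positive length. For small $\varepsilon$, each level $x\in K$ of $X_\varepsilon$ has a next higher level $x^+$. As $\varepsilon\to0$, uniformly over all these levels,*
$$\frac{x^+-x}{h_\varepsilon(x)}\to1,\qquad \frac{\mathbb P(X_\varepsilon=x)}{f_0(x)\,h_\varepsilon(x)}\to1 . \tag{4.2}$$
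*The number of levels in $K$ is asymptotic to $\int_Kdx/h_\varepsilon(x)$.*

We first solve a limit problem on the line, and then show that it governs $X_\varepsilon$ on the scale $h_\varepsilon$.

### 4.1. The limit problem

Put $\beta=1/\big(12(1+\gamma)|\zeta(-\gamma)|\big)$. For $\phi\in C_c^\infty(\mathbb R)$ define
$$\mathcal T\phi(x)=\beta\,\ell*\phi''(x)=\beta\gamma s\int\frac{\phi(x)-\phi(x')}{|x-x'|^{1+s}}\,dx',\qquad \mathcal K\phi=\phi-\mathcal T\phi .$$
We have $\mathcal T\phi(x)=O(|x|^{-1-s})$. So $\mathcal T$ extends by duality to *translation bounded* measures, that is, those whose variation on unit intervals is bounded. It satisfies $\mathcal T1=0$, where $1$ also stands for Lebesgue measure. For a bounded function of locally bounded variation, the integral formula converges in $L^1_{\rm loc}$ and agrees with this extension.

With the convention $\hat\phi(k)=\int\phi(x)e^{-2\pi ikx}dx$, the symbol of $\mathcal K$ is
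$$A(k)=1-\Gamma(1+\gamma)\,(2\pi\tau|k|)^s,\qquad\text{where }\tau^s=2\beta\sin(\pi\gamma/2).$$
It is negative at high frequencies. The next lemma transfers this negative part to a nonnegative interaction.

**Lemma 4.3.** *There is an even continuous function $M$, with $M(x)=O(x^{-2})$, such that*

*(i) $M=0$ on $\mathbb Z$ and $M>0$ elsewhere;*

*(ii) the continuous function $N(k)=A(k)-4\pi^2k^2\hat M(k)$ is positive for $|k|<1$ and zero for $|k|\ge1$.*

*Proof.* For $t>0$ let
$$\omega(t)=\Big(\Big(\frac\tau t\Big)^s-1\Big)\frac{t^2}{\sinh^2\pi t}.$$
Expanding $\sinh^{-2}\pi t=4\sum_{n\ge1}ne^{-2\pi nt}$ gives
$$\int_0^\infty\frac{t^q\,dt}{\sinh^2\pi t}=\frac{4\Gamma(q+1)\zeta(q)}{(2\pi)^{q+1}},\qquad q>1 .$$
The functional equation of $\zeta$ reads $|\zeta(-\gamma)|=2(2\pi)^{-1-\gamma}\sin(\pi\gamma/2)\Gamma(1+\gamma)\zeta(1+\gamma)$. Hence
$$\tau^s=\frac{(2\pi)^{1+\gamma}}{12\,\Gamma(2+\gamma)\zeta(1+\gamma)},\qquad \int_0^\infty\omega=\frac1{6\pi}-\frac1{6\pi}=0 .$$
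Also $\omega>0$ on $(0,\tau)$ and $\omega<0$ on $(\tau,\infty)$. So for every strictly decreasing $\phi$ with $\omega\phi$ integrable,
$$\int_0^\infty\omega\phi=\int_0^\infty\omega\,(\phi-\phi(\tau))>0. \tag{4.3}$$

Define
$$M(x)=\frac1\pi\int_0^\infty\omega(t)\,e_t(x)\,dt,\qquad e_t(x)=\frac{\sin^2\pi x}{x^2+t^2}.$$
Continuity and decay follow from $0\le e_t\le\min\{\pi^2,x^{-2}\}$. Property (i) follows from (4.3).

The Fourier transform of $(x^2+t^2)^{-1}$ is $(\pi/t)e^{-2\pi t|k|}$. Writing $4\sin^2\pi x=2-e^{2\pi ix}-e^{-2\pi ix}$, we get
$$\hat e_t(k)=-\frac\pi t\sinh^2(\pi t)\,e^{-2\pi t|k|}+\frac\pi{2t}\sinh\big(2\pi t(1-|k|)_+\big).$$
For $k\neq0$, integration against $\omega/\pi$ yields
$$\hat M(k)=\frac{A(k)}{4\pi^2k^2}+\frac12\int_0^\infty\omega(t)\,\frac{\sinh(2\pi t(1-|k|)_+)}{t}\,dt .$$
The last integral vanishes for $|k|\ge1$. For $0<|k|<1$ it is negative by (4.3), because the fraction is strictly increasing in $t$. Finally $N(0)=1$. □

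**Definition 4.4.** *Let $\nu\ge0$ be a translation bounded measure on $\mathbb R$ whose support points are at mutual distance at least some $c>0$. Let $\Psi$ be bounded and continuous. The pair $(\nu,\Psi)$ is a ground state if*

*(G1) $\Psi''=-\mathcal K(\nu-1)$ in the sense of distributions;*

*(G2) for every compact interval $I$ with $\nu(I)>0$ whose endpoints are not atoms, and every measure $\lambda\ge0$ on $I$ of mass $\nu(I)$,*
$$\int\Psi\,d\eta+\frac12\int S\,\mathcal KS\,dx\ge0,\qquad\text{where }\eta=\lambda-\nu|_I,\quad S(x)=\eta(-\infty,x].$$

Neither periodicity nor equality of the masses is assumed.

**Theorem 4.5.** *For every ground state there is $x_*\in\mathbb R$ such that*
$$\nu=\sum_{j\in\mathbb Z}\delta_{x_*+j},\qquad \Psi(x)=\text{const}+\sum_{j\in\mathbb Z}M(x-x_*-j).$$
*In particular, $\Psi$ attains its minimum exactly on $x_*+\mathbb Z$.*

*Proof.* See Appendix. □

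### 4.2. Passage to the limit

Fix open intervals with $m(K)\subset D_1\Subset D\Subset\mathcal O$, and let $\nu$ be the law of $m(X_\varepsilon)$. For small $\varepsilon$, Lemma 3.3 shows that $\nu|_D$ consists of finitely many atoms. Every fixed subinterval of $D$ eventually contains an atom, because $F\to F_0$ and $F_0$ is strictly increasing. We normalize $\Psi$ so that $\Psi\ge0$ on $D$ and $\Psi=0$ at the atoms.

On $D$ the product rule gives
$$d\psi=\alpha_\varepsilon\,dz-\kappa_\varepsilon\,d\nu . \tag{4.4}$$
Here $\alpha_\varepsilon=yg''G(F)-v''$, and $\kappa_\varepsilon(z)$ is $yg'(z)$ times the mean of $|G'|$ over $[F(z-),F(z)]$. By Lemma 3.2 and (3.1), these converge uniformly to the positive continuous functions
$$\alpha=|U_2''(g)|\,g'^2,\qquad \kappa=y_0g'\,|G'(F_0)| .$$
Differentiating (3.1) shows that $\alpha=\kappa F_0'$.

**Lemma 4.6.** *For small $\varepsilon$, with $C$ independent of $\varepsilon$:*

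*(i) $\nu[z-\rho,z+\rho]\le C\rho$ for all $z\in D_1$ and $\rho\ge\varepsilon^{1/s}$;*

*(ii) consecutive atoms in $D_1$ are at distance at most $C\varepsilon^{1/s}$.*

*Proof.* Write $\Delta_t\phi(z)=\phi(z+t)+\phi(z-t)-2\phi(z)$. By (4.4),
$$\Delta_t\Psi(z)=\int(t-|z-z'|)_+\big(\alpha_\varepsilon\,dz'-\kappa_\varepsilon\,d\nu(z')\big)+\varepsilon\int\Delta_t\ell(z-z')\,d\nu(z'). \tag{4.5}$$
We have
$$\Delta_t\ell(x)\le2t^{-s}(t-|x|)_+ .$$
For $|x|\ge t$ this is concavity. For $|x|\le t$ it follows from $(t+x)^\gamma+(t-x)^\gamma\le2t^\gamma$ and $|x|^\gamma\ge t^{-s}|x|$.

(i) Since $\nu$ is a probability measure, we may assume that $\rho$ is small. We may also assume that $[z-\rho,z+\rho]$ contains an atom $z_1$. Let $t=C_0\rho$ with $C_0\ge4$, and put $Y=\int(t-|z_1-z'|)_+\,d\nu(z')$. Since $\Delta_t\Psi(z_1)\ge0$, (4.5) gives
$$0\le Ct^2-(c-2C_0^{-s})\,Y .$$
For a large fixed $C_0$ this implies $Y\le Ct^2$. As $Y\ge\frac t2\,\nu[z-\rho,z+\rho]$, (i) follows.

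(ii) Let $z\pm t$ be consecutive atoms, with $t\ge\varepsilon^{1/s}$. Then $\Delta_t\Psi(z)\le0$. We have $|\Delta_t\ell(x)|\le Ct^2(t+|x|)^{-1-s}$, so (4.5) and (i) give $ct^2\le C\varepsilon t^{2-s}$. □

*Proof of Theorem 4.2.* Take any sequence $\varepsilon=\varepsilon_n\to0$ and any atoms $z_n\in m(K)$. It suffices to prove (4.2) at $x=g(z_n)$ along a subsequence, so we assume $z_n\to z_*$. Put
$$f_*=F_0'(z_*),\qquad \kappa_*=\kappa(z_*),\qquad h=\big(\varepsilon/(\beta\kappa_*)\big)^{1/s},$$
and rescale by
$$\nu_n(E)=\frac{\nu(z_n+hE)}{f_*h},\qquad \Psi_n(x)=\frac{\Psi(z_n+hx)}{\kappa_*f_*h^2}.$$

*Compactness.* In the range $|x|\le c/h$, Lemmas 3.3 and 4.6 show that the gaps between the atoms of $\nu_n$ have lengths in $[c,C]$. They also give $\nu_n[x-\rho,x+\rho]\le C\rho$ for all $\rho\ge1$. By (4.4),
$$\Psi_n''=\frac{\alpha_\varepsilon(z_n+h\,\cdot)}{\kappa_*f_*}-\frac{\kappa_\varepsilon(z_n+h\,\cdot)}{\kappa_*}\,\nu_n+\beta(\ell*\nu_n)''. \tag{4.6}$$
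On a gap $[x_1,x_2]$, the function $\beta\,\ell*(\nu_n|_{[x_1-1,x_2+1]})$ is bounded in $C^\gamma$. Its difference from $\Psi_n$ has bounded second derivative inside the gap, by (4.6) and the mass bound. Since $\Psi_n(x_1)=\Psi_n(x_2)=0$, the functions $\Psi_n$ are bounded in $C^\gamma$, uniformly over the gaps and in $n$.

Along a subsequence, therefore, $\Psi_n\to\Psi_\infty$ locally uniformly and $\nu_n\to\nu_\infty$ vaguely. The function $\Psi_\infty$ is bounded and nonnegative, with $\Psi_\infty(0)=0$. The measure $\nu_\infty$ is translation bounded and has separated support.

*The limit is a ground state.* Test (4.6) against $\phi\in C_c^\infty$. The two coefficients tend to $1$. The last term gives $\int\mathcal T\phi\,d\nu_n$, whose tails are uniformly small by the mass bound. Hence $\Psi_\infty''=1-\nu_\infty+\mathcal T\nu_\infty$, which is (G1).

For (G2), let $I,\lambda,\eta,S$ be as in Definition 4.4 for $\nu_\infty$. The measures
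$$\eta_n=\frac{\nu_n(I)}{\nu_\infty(I)}\,\lambda-\nu_n|_I$$
converge weakly to $\eta$. In the original variables they have total variation $O(h)$ and support of length $O(h)$. The right side of (3.2) is then $O(h^4)$. Dividing (3.2) by $\kappa_*f_*^2h^3$ and passing to the limit gives
$$\int\Psi_\infty\,d\eta+\frac12\int S^2dx+\frac\beta2\iint\ell(x-x')\,d\eta\,d\eta\ge0 .$$
Since $\beta(\ell*\eta)'=\mathcal TS$, the last term equals $-\frac12\int S\,\mathcal TS$. This proves (G2).

*Conclusion.* The point $0$ minimizes $\Psi_\infty$. By Theorem 4.5, $\nu_\infty=\sum_j\delta_j$ and the zero set of $\Psi_\infty$ is $\mathbb Z$.

Every limit point of atoms of $\nu_n$ is a zero of $\Psi_\infty$, even if the masses of these atoms tend to zero. So every such point is an integer. By separation and vague convergence, each integer is approached by exactly one atom, whose mass tends to $1$.

Consequently the atom after $z_n$ is $z_n+h(1+o(1))$, and $\nu\{z_n\}=f_*h(1+o(1))$. Now $F_0'=f_0(g)g'$ and $\kappa=|U_2''(g)|\,g'/f_0(g)$, so $g'(z_*)h=h_\varepsilon(g(z_*))$. This gives (4.2). The number of levels follows by summing $(x^+-x)/h_\varepsilon(x)$ as a Riemann sum. □

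**Remark 4.7.** The proofs of Theorems 3.4 and 4.2 apply to any complete market whose pricing kernel is integrable, has all negative moments, and has a positive continuous density on $(0,\infty)$. The constant in (4.1) is therefore the same for all such markets, and for all $U_2$ and $m$ allowed in Section 2.

## 5. Conclusions

We have studied a weighted utility in which the manager's own plan supplies the reference point. For the Tversky–Kahneman function with a common exponent and loss aversion, any weight in $(0,1)$ turns the continuous classical payoff into a staircase. As the gain–loss weight tends to zero, the levels form a local lattice on compact ranges above the guarantee, with spacing (4.1).

Several questions remain. We have not proved that the optimal wealth is unique. The law (4.2) says nothing about the immediate neighbourhood of the guarantee or the far upper tail. Different exponents for gains and losses, and incomplete markets, are also not covered.

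## 6. Appendix

### The proof of Lemma 3.2

Since the budget binds and $w>Le^{-rT}$, we have $\nu(\mathcal O)>0$. Choose $0\le\chi\in C_c^\infty(\mathcal O)$ with $\int\chi\,d\nu>0$. We use the deformation $z\mapsto z+t\chi(z)$, which is increasing for small $|t|$, to restore the budget after a perturbation.

Let $\lambda$ be a law with finite value and cost, and let $\lambda_t$ be its image under this map. Write $[\chi](z,z')$ for the difference quotient of $\chi$. The deformation multiplies $\ell(z-z')$ by $(1+t[\chi])^\gamma$, and $\ell(z-z')[\chi]^2$ is bounded. Hence $\mathcal C(\lambda_t)$ and $J(\lambda_t)$ are $C^2$ in $t$ near $0$, with second derivatives bounded uniformly in $\lambda$ and in bounded $\varepsilon$. Their first derivatives at $0$ are
$$\dot{\mathcal C}(\lambda)=\int_0^1G\cdot(g'\chi)(F_\lambda^{-1})\,dq=\int(g'\chi)'\,\Pi(F_\lambda)\,dz,$$
$$\dot J(\lambda)=\int v'\chi\,d\lambda-\frac{\varepsilon\gamma}2\iint\ell(z-z')\,[\chi](z,z')\,d\lambda\,d\lambda .$$
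We have $\dot{\mathcal C}(\nu)>0$. Put $y=\dot J(\nu)/\dot{\mathcal C}(\nu)$ and $\Lambda=y\mathcal C-J$, so that $\dot\Lambda(\nu)=0$.

Now let $\lambda=\nu+\eta$. Since $|S|\le\|\eta\|\le c$, the function $F+S$ stays away from $0$ and $1$ on $D$ when $c$ is small. Therefore
$$|\mathcal C(\lambda)-\mathcal C(\nu)|+|\dot{\mathcal C}(\lambda)-\dot{\mathcal C}(\nu)|\le C\|\eta\|d .$$
The function $z\mapsto\ell(z-z')[\chi](z,z')$ is $\gamma$-Hölder on $D$, uniformly in $z'$. Since $\eta$ has mass zero,
$$|\dot J(\lambda)-\dot J(\nu)|\le C\|\eta\|(d+\varepsilon d^\gamma).$$
For small $c$ the first estimate provides a $t$ with $|t|\le C\|\eta\|d$ and $\mathcal C(\lambda_t)=\mathcal C(\nu)$. By optimality of $\nu$,
$$0\le\Lambda(\lambda_t)-\Lambda(\nu)\le\Lambda(\lambda)-\Lambda(\nu)+|t|\,|\dot\Lambda(\lambda)|+Ct^2 .$$
The last two terms are at most $C\|\eta\|^2(d^2+\varepsilon d^{1+\gamma})$. Taylor's formula for $\Pi$, with $\Pi'=-G$ and $\Pi''=|G'|$, and an integration by parts show that $\Lambda(\lambda)-\Lambda(\nu)$ is the left side of (3.2).

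For the last assertions, keep one $\chi\not\equiv0$ as $\varepsilon\to0$. By Lemma 3.1,
$$\dot{\mathcal C}(\nu)\to\int G(F_0)\,g'\chi\,dF_0>0,\qquad \dot J(\nu)\to\int v'\chi\,dF_0 .$$
So $y\to y_0$ by (3.1), and all the constants above are uniform. □

### The proof of Proposition 4.1

Let $X$ be optimal and put $\bar x=w/\Pi(1/2)$, so that $\mathbb P(X\le\bar x)\ge1/2$. Concavity and $p\le\gamma$ give $U_2'(x)\le Cx^{\gamma-1}$. Replacing $X$ by $X\wedge\bar x$ thus lowers $\mathbb E\,U_2(X)$ by at most $C\,\mathbb E(X^\gamma-\bar x^\gamma)_+$.

The truncation never increases $|X-X'|^\gamma$, and on $\{X>\bar x\ge X'\}$ it lowers it by at least $X^\gamma-\bar x^\gamma$. So the penalty falls by at least $\frac\varepsilon2\mathbb E(X^\gamma-\bar x^\gamma)_+$. Hence $X\le\bar x$ for large $\varepsilon$.

Let $Y=(X-L)(X-x_1)$, with $x_1$ chosen so that $\mathbb E[\xi Y]=0$. Then $X+tY$ is feasible for small $|t|$, and
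$$0\ge\frac{d^2}{dt^2}J(X+tY)\Big|_{t=0}\ge-C\,\mathbb EY^2+\varepsilon\gamma s\,\bar x^{\gamma-2}\operatorname{Var}Y .$$
Also $(\mathbb E\xi\,\mathbb EY)^2=\operatorname{Cov}(\xi,Y)^2\le\operatorname{Var}\xi\operatorname{Var}Y$, so $\mathbb EY^2\le C\operatorname{Var}Y$. The constants do not depend on $\varepsilon$. For large $\varepsilon$ we conclude that $Y=0$, that is, $X\in\{L,x_1\}$.

It remains to exclude $X\equiv x_1>L$. Lower this payoff to $L$ on $\{V<q\}$, and use the savings to raise it by a constant $\delta$ elsewhere. As $q\to0$ we have $\delta\to0$ and $\delta/q\to\infty$, because $G(0+)=\infty$. The change in $J$ is $U_2'(x_1)\delta(1+o(1))-O(q)$, which is positive. □

### The proof of Theorem 4.5

**Step 1. $\nu-1=\Theta''$ for a bounded Lipschitz function $\Theta$.**

Take an even $\phi\in C_c^\infty$ with integral one. Replacing $\phi$ by $\rho^{-1}\phi(\cdot/\rho)$ multiplies $\|\mathcal T\phi\|_1$ by $\rho^{-s}$, so we may assume $\|\mathcal T\phi\|_1<1$. We can write $\delta_0-\phi=\chi''$ with $\chi$ Lipschitz and compactly supported. Convolving (G1) with $\phi$ gives
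$$(\nu-1)-(\mathcal T\phi)*(\nu-1)=\Theta_0'',\qquad \Theta_0=\chi*(\nu-1)-\phi*\Psi .$$
The function $\Theta_0$ is bounded and Lipschitz. Convolution with $\mathcal T\phi$ is a strict contraction on translation bounded measures and on bounded Lipschitz functions. So the claim holds with $\Theta=\sum_{j\ge0}(\mathcal T\phi)^{*j}*\Theta_0$.

Let $u$ be the right-continuous version of $\Theta'$. It is bounded, has slope $-1$ between atoms, and jumps upward at atoms. By (G1), the bounded function $\Psi+\mathcal K\Theta$ has zero second derivative and is therefore constant. Thus $\Psi'=-\mathcal Ku$, and (G2) becomes
$$\int S\,\mathcal K(2u+S)\,dx\ge0. \tag{6.1}$$

**Step 2. An identity for periodic functions.**

Let $\bar u$ have period $P$, with $\bar\nu=\bar u'+1\ge0$. Let $\bar u_k$, $k\in\mathbb Z/P$, be its Fourier coefficients, and let $I$ be a half-open period interval. We claim that
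$$\mathcal E(\bar u):=\int_I\bar u\,\mathcal K\bar u\,dx+P\hat M(0)=\int_I\!\int_{\mathbb R}M(x-x')\,d\bar\nu(x')\,d\bar\nu(x)+P\sum_kN(k)|\bar u_k|^2 . \tag{6.2}$$
Symmetrizing the integral that defines $\mathcal T$ and using Parseval's identity gives
$$\int_I\bar u\,\mathcal K\bar u=P\sum_kA(k)|\bar u_k|^2 .$$
The periodization of $M$ is continuous and has an absolutely convergent Fourier series, since $\hat M(k)=O(|k|^{-1-\gamma})$. The Fourier coefficients of $\bar\nu$ are $1$ at $k=0$ and $2\pi ik\bar u_k$ otherwise. So the double integral equals
$$P\hat M(0)+P\sum_k4\pi^2k^2\hat M(k)|\bar u_k|^2 ,$$
and (6.2) follows. By Lemma 4.3, both terms on its right side are nonnegative.

Let $u_h$ be the sawtooth of period $h$ that equals $-x$ on $[-h/2,h/2)$. If $P$ is a multiple of $h$, then $\mathcal E(u_h)=Pe(h)$, where
$$e(h)=\hat M(0)+\sum_{j\ne0}\frac{h^2A(j/h)}{4\pi^2j^2}=\hat M(0)+\frac{h^2}{12}-C_\gamma h^{1+\gamma}.$$
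By (6.2) and Lemma 4.3, $e\ge0$ and $e(1)=0$. Since $e$ is smooth,
$$e(h)\le C(h-1)^2\qquad\text{for }1/2\le h\le2. \tag{6.3}$$

**Step 3. Comparison with a sawtooth.**

Call $x$ a *node* if $u$ is continuous at $x$ and $u(x)=0$. As $u$ only jumps upward, it cannot pass from positive to nonpositive values without a node.

The nodes are unbounded in both directions. Otherwise $u$ would have constant sign on a half-line, and would be integrable there because $\Theta$ is bounded. But every unit interval contains an interval of a fixed length on which $u'=-1$, so this is impossible.

Let $I=[x_-,x_+]$ join two nodes and have length $P\ge2$. Then $\nu(I)=P$. Let $\bar u$ be the $P$-periodic extension of $u|_I$; it satisfies $\bar u'+1\ge0$. Let $h$ be $P$ divided by an integer nearest to $P$, and put
$$u^*=u_h(\cdot-x_-),\qquad S=(u^*-u)\mathbf 1_I .$$
This $S$ is allowed in (6.1), with $\lambda=((u^*)'+1)|_I$. The function $R=u^*+\bar u-2u-S$ is bounded and vanishes on $I$. By the symmetry of $\mathcal K$ on periodic functions and by (6.1),
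$$\mathcal E(u^*)-\mathcal E(\bar u)=\int S\,\mathcal K(u^*+\bar u)\,dx\ge\int S\,\mathcal KR\,dx .$$

Let $d(x)$ be the distance from $x\in I$ to the nearer endpoint. Inside $I$,
$$\mathcal KR(x)=\beta\gamma s\int_{\mathbb R\setminus I}\frac{R(x')\,dx'}{|x-x'|^{1+s}},\qquad |\mathcal KR|\le Cd^{-s},\qquad|(\mathcal KR)'|\le Cd^{-1-s}.$$
By Step 1, $S$ has a primitive that is bounded independently of $I$. We integrate by parts on $\{d\ge\rho\}$, and use $\mathcal E(u^*)\le C/P$ from (6.3). For $1\le\rho\le P/2$ this gives
$$\mathcal E(\bar u)\le\frac CP+C\rho^{-s}+C\int_{I\cap\{d<\rho\}}|S|\,d^{-s}dx , \tag{6.4}$$
with $C$ independent of $I$ and $\rho$.

Let $\mathcal B$ be the set of functions $\phi$ with $\hat\phi\in C_c^\infty(-1,1)$. For $\phi\in\mathcal B$ we have $|\hat\phi|^2\le C_\phi N$, so (6.2) gives $\int_I|\phi*\bar u|^2\le C_\phi\mathcal E(\bar u)$. Now let $x_\pm\to\pm\infty$ along any sequences of nodes. Then $\phi*\bar u\to\phi*u$ pointwise, and (6.2) and Fatou's lemma give
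$$\iint M(x-x')\,d\nu\,d\nu\le\liminf\mathcal E(\bar u),\qquad \int|\phi*u|^2dx\le C_\phi\liminf\mathcal E(\bar u). \tag{6.5}$$
Taking $\rho=1$ in (6.4), we see that these integrals are finite.

**Step 4. The equality case.**

Suppose that $\tilde u$ is bounded, $\tilde\nu=\tilde u'+1\ge0$, and
$$\iint M(x-x')\,d\tilde\nu\,d\tilde\nu=0,\qquad \phi*\tilde u=0\quad\text{for all }\phi\in\mathcal B. \tag{6.6}$$
We show that $\tilde u$ is a translate of $u_1$.

By Lemma 4.3(i), $\tilde\nu$ is carried by a coset $x_*+\mathbb Z$. Subtract from $\tilde u$ the translate of $u_1$ that jumps on this coset. The difference is a bounded function that is constant on each cell of the coset, and its Fourier transform vanishes on $(-1,1)$.

Up to a phase factor, this transform is $\sin(\pi k)/(\pi k)$ times a $1$-periodic distribution. The first factor has no zero in $(-1,1)$. So the periodic distribution vanishes on $(-1,1)$, and hence everywhere.

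**Step 5. There are no defects.**

By Helly's theorem, any sequence of translates $u(x_n+\cdot)$ with $x_n\to+\infty$ has an a.e. convergent subsequence. Since the integrals in (6.5) are finite, the limit satisfies (6.6). By Step 4, after shifting all $x_n$ by a constant, the limit is $u_1$.

The functions $x\mapsto u(x_n+x)+x$ are monotone, so the convergence is uniform on $[-1/4,1/4]$. Hence $u$ has a node at $x_n+o(1)$. The same argument applies at $-\infty$. We obtain nodes $x_\pm^n\to\pm\infty$ with
$$u(x_\pm^n+\cdot)\to u_1\quad\text{a.e.}$$

Apply Step 3 to $I=[x_-^n,x_+^n]$. Since $h\to1$, we also have $u^*(x_\pm^n+\cdot)\to u_1$ a.e. For fixed $\rho$, the last term of (6.4) therefore tends to zero by dominated convergence. Letting $\rho\to\infty$ afterwards, we get $\mathcal E(\bar u)\to0$.

By (6.5), $u$ itself satisfies (6.6). By Step 4 it is a translate of $u_1$, and so $\nu=\sum_j\delta_{x_*+j}$.

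Finally, translate so that $x_*=0$. Then $u$ has mean zero and Fourier coefficients $1/(2\pi ik)$ for integers $k\ne0$. From $\Psi'=-\mathcal Ku$, the function $\Psi$ is $1$-periodic with coefficients $A(k)/(4\pi^2k^2)=\hat M(k)$ for $k\neq0$. These are the coefficients of $\sum_jM(x-j)$. By Lemma 4.3(i), this sum vanishes on $\mathbb Z$ and is positive elsewhere. □
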